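\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\hE}{\widehat{E}}
\newcommand{\hD}{\widehat{D}}
\newcommand{\hH}{\widehat{\mathcal{H}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\Kn}{\mathcal{K}_n}
\newcommand{\Kem}{\mathcal{K}_{\mathrm{EM}}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\dd}{\,\mathrm{d}}

\title{\textbf{Minimax Rates for Pre-trained Latent Schr\"odinger Bridge
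Diffusion Models under Distribution Shift}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiao, Kang, Lin, Liu and Zuo bound the second-order Wasserstein error of a latent
Schr\"odinger bridge model by
$\widetilde{\mathcal O}(n^{-\beta/(2\beta+k)}+\epsilon+\M^{-1/(2(d+2))}+\delta^{1/2})$.
Here $n$ and $\M$ are the target and pre-training sample sizes, $d$ and $k$ are the ambient and
latent dimensions, $\epsilon$ is the distribution shift, and $\delta$ is the compression error.
We determine the minimax rate when the two distributions share an unknown Lipschitz
encoder-decoder pair and have $\beta$-H\"older latent densities bounded above and below.
For $k\ge3$ and $\M\ge n$, the rate is
\[
\min\{\epsilon,\ \epsilon^{\theta}\psi_n^{1-\theta}\}+\M^{-1/k}+\delta^{1/2},\qquad
\psi_n=n^{-\frac{\beta+1}{2\beta+k}},\quad
\theta=\frac{(\beta-1)_+(k-2)}{(\beta+1)(k+2)} .
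\]
There are no logarithmic factors and the constants are free of $d$. The lower bound for the last
term requires $d-k\gtrsim\log\M$. The rate is attained by a bridge whose ReLU score network is
trained on the pre-training data and which starts from slightly noised target data. No assumption
is placed on the distribution of the learned codes.

\vspace{0.4cm}\noindent{\bf KEY WORDS}: Diffusion models, Schr\"odinger bridge, Pre-training,
Distribution shift, Minimax rate.
\end{abstract}

\section{Introduction}
Many generative models run a diffusion in the latent space of an encoder-decoder pair
\cite{rombach}. The pair is usually fitted once, on a large sample whose distribution
$\widetilde p$ differs from the distribution $p$ of interest. A statistical theory of such models
must therefore account for two samples and for the discrepancy between them.

Jiao et al.\ \cite{jiao} proposed such a theory. They train an encoder and a decoder on $\M$ points
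from $\widetilde p$ in $\R^d$, and then a Schr\"odinger bridge in $\R^k$ on the codes of $n$ points
from $p$. Their main result \cite[Theorem 4.9]{jiao} states that the generated distribution
$\widehat p$ satisfies
\begin{equation}\label{eq:old}
\E W_2(\widehat p,p)=\widetilde{\mathcal O}\Big(n^{-\frac{\beta}{2\beta+k}}+\epsilon
+\M^{-\frac1{2(d+2)}}+\delta_0^{1/2}\Big),
\end{equation}
where $W_2(p,\widetilde p)\le\epsilon$ and $\delta_0$ bounds the reconstruction error of a
population pair $(E^*,D^*)$ under $\widetilde p$.

This bound has three limitations. The shift $\epsilon$ is paid in full however large $n$ is. The
pre-training exponent involves the ambient dimension. Finally, the $\beta$-H\"older density is
assumed for the output of the \emph{trained} encoder, although the reconstruction loss does nothing
to make that output smooth. We therefore ask:

\medskip
{\it How much of the shift can $n$ target observations remove, and how large must the pre-training
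sample be, when assumptions are made only on the data distributions?}
\medskip

We answer both questions with matching upper and lower bounds. Our sampler is that of
\cite{jiao} with two substantive changes: the score is fitted to the pre-training codes, and the
noise level $\sigma$ is tuned like a bandwidth. The target sample then determines the output at
scales above $\sigma$, while the pre-trained score supplies the finer structure. This score belongs
to the wrong distribution, but the resulting error is only $\sigma$ times the oscillation of the
density ratio at scale $\sigma$.

Our contributions are the following.
\begin{itemize}
\item Let $\delta_1$ be the reconstruction error of $(E^*,D^*)$ under $p$. For $k\ge3$, a
nondegenerate latent density and a $\beta$-H\"older latent density ratio, Theorem \ref{thm:main}(i)
gives
\[
\E W_2(\widehat p,p)\lesssim\Psi_n(\epsilon)+\M^{-1/k}+\delta_0^{1/2}+\delta_1^{1/2},
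\]
where
\begin{equation}\label{eq:Psi}
\Psi_n(\epsilon):=
\begin{cases}
\min\big\{\epsilon,\ n^{-\frac{\beta+1}{2\beta+k}}\big\},&\beta\le1,\\[3pt]
\min\big\{\epsilon,\ \epsilon^{\frac{(\beta-1)(k-2)}{(\beta+1)(k+2)}}\,n^{-\frac2{k+2}}\big\},&\beta>1.
\end{cases}
\end{equation}
The first two terms of \eqref{eq:old} are thus replaced by one term that is at most $\epsilon$ and
tends to zero with $n$. The bound includes score training, discretization and initialization.
\item Theorem \ref{thm:lower} shows that no estimator does better. For $\beta>1$ and
$\epsilon\gg\psi_n:=n^{-(\beta+1)/(2\beta+k)}$, the rate is slower than the classical rate $\psi_n$
even if $\widetilde p$ is known. The reason is that $\widetilde p$ identifies the latent coordinates
only up to measure-preserving maps.
\item Under a subset of the hypotheses of \cite{jiao}, with no density assumption, Theorem
\ref{thm:main}(ii) removes the first term of \eqref{eq:old} and improves the pre-training exponent
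from $1/(2(d+2))$ to $1/\max\{k,4\}$.
\end{itemize}

\subsection{Related work}
The closest work is \cite{jiao}, from which we take the model, the error decomposition into
pre-training and latent diffusion, and the initialization from noised codes. Their bridge comes from
\cite{wang}. A parallel analysis of latent flow matching appears in \cite{jiaoflow}, and
reconstruction rates governed by the intrinsic dimension appear in \cite{liu}.

With a single sample, $\psi_n$ is the minimax Wasserstein rate for smooth densities bounded below
on a cube \cite{nwb}. Diffusion models attain or nearly attain the corresponding $W_1$ rates in
Euclidean space and on smooth manifolds \cite{oko,tang24,steph,fu}. For general low-dimensional
distributions, Chakraborty, Berthet and Bartlett \cite{cbb} fit the empirical score and recover the
$W_p$ rate of the empirical measure. We fit the empirical score as they do, and Theorem
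\ref{thm:main}(ii) is essentially a latent version of their conclusion. Applied to one of our two
samples, however, such results give at best $n^{-1/k}$ or $\epsilon+\M^{-1/k}$.

Luo et al.\ \cite{luo} obtain minimax rates for score estimation under a $W_2$ shift. They have no
target sample, and the additive cost of the shift is then unavoidable. Yu and Yu \cite{yu} study the
error caused by reusing a latent subspace. Upper bounds for transfer are known for a shared latent
law with different decoders \cite{tian} and for linear latent models \cite{yang}. Guidance by a
density ratio is proposed in \cite{ouyang}. We know of no earlier result giving the joint minimax
dependence on $n$, $\M$ and $\epsilon$ in the present model.

Noising an input and denoising it with a frozen model is the idea behind SDEdit \cite{sdedit} and
Boomerang \cite{boomerang}, and \cite{zhong} observes that low-noise denoisers transfer well. In
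kernel density estimation, a multiplicative start makes the bias depend on a density ratio
\cite{hjort}. That score errors at low noise move mass only a short distance was used for $W_1$ in
\cite{oko}. Our main technical step is a $W_2$ version of this principle which tolerates a learned
encoder and loses no logarithm.

\subsection{Notations}
We write $k$ for the latent dimension, called $d^*$ in \cite{jiao}, and assume $k<d$. Let
$Q=[-1,1]^k$, and let $\Pi$ be the Euclidean projection onto $Q$. The norm $\|\cdot\|$ is Euclidean,
$\phi_\sigma$ is the density of $\mathcal N(0,\sigma^2I_k)$, and $\zeta$ denotes a standard Gaussian
vector. We identify measures with their densities and put
$\Hel^2(\kappa,\kappa')=\int(\sqrt{\mathrm d\kappa}-\sqrt{\mathrm d\kappa'})^2$. Constants hidden in
$\lesssim$ depend only on $k$ and on the parameters $\xi,C_l,C_u,\Lambda,\beta,R$ of the assumptions
below. In particular, they do not depend on $d$. In all upper bounds $\M\ge2$ and
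\[
r:=\M^{-1/k}.
\]

\subsection{Outlines}
Section \ref{sec:prel} fixes definitions and Section \ref{sec:method} describes the method. Section
\ref{sec:theory} states the results, and Section \ref{sec:con} discusses their limitations. All proofs
are in the Appendix.

\section{Preliminaries}\label{sec:prel}
\textbf{Schr\"odinger bridges.} For a probability measure $\mu$ on $Q$, consider
\begin{equation}\label{eq:sde}
\mathrm dx_t=\sigma^2\nabla\log(\mu*\phi_{\sigma\sqrt{1-t}})(x_t)\dd t+\sigma\dd w_t,\qquad 0\le t<1.
\end{equation}
This is a Doob transform of Brownian motion. For any initial density, its law on $[0,T]$, $T<1$, has
the product form of a Schr\"odinger bridge \cite{leonard}. If $x_0\sim\mu*\phi_\sigma$, it is the time
reversal of a Brownian motion started from $\mu$. Given $x_0=v$, the endpoint $x_1$ therefore has the
posterior law proportional to $\phi_\sigma(v-z)\mu(\mathrm dz)$. We will start \eqref{eq:sde} from a
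distribution other than $\mu*\phi_\sigma$.

\begin{definition}[ReLU networks]
The size of a ReLU network is its number of nonzero parameters. The class $\mathrm{NN}(L,J)$ consists
of networks with depth at most $L$, width and size at most $J$, and parameters bounded by $e^L$.
\end{definition}

\begin{definition}[H\"older class]
Let $\beta>0$ and $j=\lceil\beta\rceil-1$. The class $\mathcal H^\beta(Q,R)$ consists of functions whose
partial derivatives of order at most $j$ are bounded by $R$, and whose partial derivatives of order
$j$ are $(\beta-j)$-H\"older with constant $R$.
\end{definition}

\begin{definition}[Oscillation at scale $\sigma$]
For continuous $\rho:Q\to\R$, define the Peetre-type maximal function and its norm
\[
\Omega_\sigma\rho(u):=\sup_{u'\in Q}\frac{|\rho(u)-\rho(u')|}{(1+\|u-u'\|/\sigma)^{k+1}},\qquad
\omega_\sigma(\rho):=\|\Omega_\sigma\rho\|_{L^2(Q)}.
\]
\end{definition}

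\section{Method}\label{sec:method}
We observe independent i.i.d.\ samples $\mathcal X=\{x_i\}_{i=1}^n$ from $p$ and
$\mathcal Y=\{y_j\}_{j=1}^{\M}$ from $\widetilde p$. All minimizers below are chosen measurably.

\subsection{Pre-training}
Let $\gamma=\sqrt k\,\xi$, with $\xi$ as in Assumption \ref{ass:comp}, and let $C_0$ be a sufficiently
large constant depending only on $k$. Let $\mathcal E$ be the class of $\gamma$-Lipschitz ReLU networks
$\R^d\to Q$ of size at most $C_0d\M^2$. Let $\mathcal D$ be the class of $\gamma$-Lipschitz ReLU
networks $Q\to\R^d$ of size at most $C_0d\M$. We take $(\hE,\hD)\in\mathcal E\times\mathcal D$ to
minimize, up to an additive error $r^2$,
\begin{equation}\label{eq:ae}
\hH(E,D):=\frac1{\M}\sum_{j=1}^{\M}\|D(E(y_j))-y_j\|^2 .
\end{equation}

\subsection{Latent Diffusion Modeling}
From now on, $\mu$ is the empirical distribution of the pre-training codes $z_j=\hE(y_j)$. We write
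$\lambda_n$ for the empirical distribution of the target codes $\hE(x_i)$, and $\lambda=\hE_\#p$. For a
noise level $\sigma\in[r,r^{-2}]$, set
\[
\alpha=r^7/2,\qquad K=\lceil6\alpha^{-1}\log(1/r)\rceil,\qquad\tau_i=\sigma^2(1-\alpha)^i .
\]
Thus $\tau_i$ is the noise variance at time $t_i=1-(1-\alpha)^i$ in \eqref{eq:sde}, and
$e^{-1}\sigma^2r^{12}\le\tau_K\le\sigma^2r^6$.

\medskip\noindent\textbf{Score Matching.} We model the score at variance $\tau$ by
$\tau^{-1/2}b(\tau^{-1/2},x)$. Let $B=6\sqrt{\log\M}$ and $L=\lceil(C_0\log\M)^{C_0}\rceil$. The class
$\mathcal C$ consists of the networks $b\in\mathrm{NN}(L,\M L)$, with the input $x$ clipped to
$[-1-\sigma B,1+\sigma B]^k$ and the output clipped to $[-B,B]^k$. Draw $m=\lceil\M r^{-15}\rceil$
independent triples $(I_l,Z_l,\zeta_l)$ from
$\mathrm{Unif}\{0,\dots,K-1\}\otimes\mu\otimes\mathcal N(0,I_k)$, and let
\begin{equation}\label{eq:dsm}
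\widehat b\in\arg\min_{b\in\mathcal C}\frac1m\sum_{l=1}^m
\big\|b\big(\tau_{I_l}^{-1/2},Z_l+\sqrt{\tau_{I_l}}\,\zeta_l\big)+\zeta_l\big\|^2 .
\end{equation}

\noindent\textbf{EM Discretization.} With fresh standard Gaussian vectors $\zeta_i'$, the
Euler--Maruyama (EM) scheme is
\begin{equation}\label{eq:em}
\widetilde x_{i+1}=\widetilde x_i+\alpha\sqrt{\tau_i}\;\widehat b(\tau_i^{-1/2},\widetilde x_i)
+\sqrt{\alpha\tau_i}\,\zeta_i',\qquad 0\le i<K.
\end{equation}

\begin{algorithm}[H]
\caption{Pre-trained latent bridge started from target data}\label{alg}
\begin{algorithmic}
\STATE 1. {\bf Input:} $\mathcal X$, $\mathcal Y$, $k$, $\sigma$.
\STATE 2. {\bf Pre-training:} using $\mathcal Y$ only, compute $(\hE,\hD)$ by \eqref{eq:ae} and
$\widehat b$ by \eqref{eq:dsm}.
\STATE 3. {\bf Sampling:} draw $\widetilde x_0\sim\lambda_n*\phi_\sigma$ and run \eqref{eq:em}.
\STATE 4. {\bf Output:} $\hD(\Pi\widetilde x_K)$.
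\end{algorithmic}
\end{algorithm}

Given the data and the trained networks, let $\widetilde\pi$ be the law of $\Pi\widetilde x_K$. The
generated distribution is $\widehat p=\hD_\#\widetilde\pi$.

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Error Bounds in Pre-training}
\begin{assumption}[Compressibility]\label{ass:comp}
There are $\xi$-Lipschitz maps $E^*:\R^d\to Q$ and $D^*:Q\to\R^d$, $\xi\ge1$, such that
$\int\|D^*(E^*(y))-y\|^2\,\widetilde p(\mathrm dy)\le\delta_0$.
\end{assumption}

This follows from Assumptions 4.1--4.2 of \cite{jiao}, after composing their $E^*$ with the
projection onto $[-1,1]^d$. We put
\[
\nu:=E^*_\#p,\qquad\widetilde\nu:=E^*_\#\widetilde p,\qquad
\delta_1:=\int\|D^*(E^*(x))-x\|^2\,p(\mathrm dx).
\]
The rest of the analysis uses $(\hE,\hD)$ only through its Lipschitz constants and the following
bound on its training loss.

\begin{lemma}\label{lem:pre}
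Under Assumption \ref{ass:comp}, $\E\,\hH(\hE,\hD)\lesssim r^2+\delta_0$.
\end{lemma}

\subsection{Error Bounds in Latent Diffusion Modeling}
Let $X_i=Z+w_{\tau_i}$, where $Z\sim\mu$ and $w$ is an independent standard Brownian motion. Let
$\Kem$ be the KL divergence of the law of $(X_0,\dots,X_K)$ from the law of the chain \eqref{eq:em}
started from $\mu*\phi_\sigma$.

\begin{lemma}[Score Estimation and Discretization]\label{lem:score}
For every $\sigma\in[r,r^{-2}]$, $\E[\Kem\mid\mathcal Y]\lesssim r^6$.
\end{lemma}

It remains to understand the effect of starting the bridge from target codes.

\begin{assumption}[Bounded Density]\label{ass:dens}
The measure $\nu$ has a density on $Q$ with values in $[C_l,C_u]\subset(0,\infty)$.
\end{assumption}

For the rest of this subsection, Assumptions \ref{ass:comp}--\ref{ass:dens} hold, $k\ge3$ and
$r\le\sigma\le1$. We call $\rho$ \emph{admissible} if it is a continuous function
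$Q\to[\Lambda^{-1},\Lambda]$ with $\int\rho\dd\nu=1$. Fix such a function and condition on
$\mathcal Y$. Define on $\R^k$
\[
F:=E^*\circ\hD\circ\Pi,\qquad\Delta(z):=\|\hD(\Pi z)-D^*(F(z))\| .
\]
The map $F$ translates learned codes into population codes, and $\Delta$ is the residual of this
translation. Both are Lipschitz with constant $L_0:=\gamma(1+\xi^2)$.

Let $Y$ be uniform on $\mathcal Y$, and let $\widetilde\nu_{\M}$ be the law of $E^*(Y)$. Take
$U\sim\rho\nu$ optimally coupled with $E^*(Y)$. Put $Z=\hE(Y)$ and $V=Z+\sigma\zeta$, with $\zeta$
independent. We use three laws for $(U,Z,V)$.
\begin{itemize}
\item $\bP_0$ is the law just described. Under it, $Z\sim\mu$.
\item $\bP:=\rho(U)^{-1}\bP_0$. Under it, $U\sim\nu$, and $\zeta=(V-Z)/\sigma$ is still standard
Gaussian and independent of $(U,Z)$. The law $\lambda'$ of $Z$ satisfies
$\Lambda^{-1}\mu\le\lambda'\le\Lambda\mu$.
\item Under $\bP_n$, $V\sim\lambda_n*\phi_\sigma$, and $(U,Z)$ given $V$ is distributed as under
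$\bP_0$. The law $\pi$ of $Z$ is the output of the exact bridge started from the noised target codes.
\end{itemize}
The triangle inequality gives
\begin{equation}\label{eq:dec}
W_2(\widehat p,p)\le\gamma W_2(\widetilde\pi,\pi)+\|\Delta\|_{L^2(\pi)}+\xi W_2(F_\#\pi,\nu)+\delta_1^{1/2}.
\end{equation}
We control these terms by $\Kn:=\KL(\bP_n\|\bP)$ and
\[
\eta^2:=\hH(\hE,\hD)+\hH(E^*,D^*)+W_2^2(\widetilde\nu_{\M},\rho\nu)+\delta_1 .
\]

\subsubsection{Bound $\eta$ and $\Kn$}
\begin{lemma}\label{lem:eta}
We have $\E\eta^2\lesssim r^2+\delta_0+\delta_1+W_2^2(\widetilde\nu,\rho\nu)$ and
\begin{equation}\label{eq:eta}
\E_{\bP}\|F(Z)-U\|^2+W_2^2(\lambda,\lambda')+\int\Delta^2\dd\lambda'\lesssim\eta^2 .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:kl}
$\sigma^2\,\E_{\mathcal X}\Kn\lesssim\eta^2+\sigma^{2-k}/n+\sigma^2\omega_\sigma(\rho)^2$.
\end{lemma}

\subsubsection{Bound $W_2(F_\#\pi,\nu)$, $\|\Delta\|_{L^2(\pi)}$ and $W_2(\widetilde\pi,\pi)$}
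A global transport-entropy inequality would charge $\Kn$ to the squared error. The next three lemmas
charge only $\sigma^2\Kn$.

\begin{lemma}\label{lem:transport}
$\E_{\mathcal X}W_2^2(F_\#\pi,\nu)\lesssim\eta^2+\sigma^{2-k}/n+\sigma^2\,\E_{\mathcal X}\Kn$.
\end{lemma}

\begin{lemma}\label{lem:res}
$\E_{\mathcal X}\int\Delta^2\dd\pi\lesssim\eta^2+\sigma^2\,\E_{\mathcal X}\Kn$.
\end{lemma}

\begin{lemma}\label{lem:sampler}
$W_2^2(\widetilde\pi,\pi)\lesssim r^2+\sigma^2\Kn+r^{-1}\Kem^{1/2}$.
\end{lemma}

\subsubsection{Bound $\E W_2(\widehat p,p)$}
Substituting Lemmas \ref{lem:score}--\ref{lem:sampler} into \eqref{eq:dec} proves the following.

\begin{theorem}[Oracle Inequality]\label{thm:oracle}
Suppose that Assumptions \ref{ass:comp}--\ref{ass:dens} hold, $k\ge3$ and $r\le\sigma\le1$. Then
\[
\big(\E W_2^2(\widehat p,p)\big)^{1/2}\lesssim\frac{\sigma^{1-k/2}}{\sqrt n}
+\inf_{\rho\ \mathrm{admissible}}\big\{\sigma\,\omega_\sigma(\rho)+W_2(\widetilde\nu,\rho\nu)\big\}
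+\M^{-1/k}+\delta_0^{1/2}+\delta_1^{1/2}.
\]
\end{theorem}

The choice $\rho\equiv1$ pays the whole latent shift. Other choices pay only the part that a slowly
varying reweighting cannot explain. The algorithm does not need to know $\rho$.

\subsection{Main Result}
\begin{assumption}[Shift]\label{ass:shift}
$W_2(p,\widetilde p)\le\epsilon$.
\end{assumption}

\begin{assumption}[H\"older Ratio]\label{ass:ratio}
$\widetilde\nu=\rho^*\nu$ for an admissible $\rho^*\in\mathcal H^\beta(Q,R)$.
\end{assumption}

Assumption \ref{ass:ratio} holds if both latent densities are $\beta$-H\"older and bounded above and
below. It also allows both to be rough. A small shift forces a smooth ratio to be nearly flat:

\begin{lemma}\label{lem:mod}
Suppose that Assumptions \ref{ass:comp}--\ref{ass:ratio} hold. If $\beta\le1$, then
$\omega_\sigma(\rho^*)\lesssim\sigma^\beta$. If $\beta>1$ and $\sigma\le\ell\le1$, then
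$\omega_\sigma(\rho^*)\lesssim\sigma(\ell^{\beta-1}+\epsilon\ell^{-2})$.
\end{lemma}

Recall $\psi_n=n^{-(\beta+1)/(2\beta+k)}$, and define
\begin{equation}\label{eq:sigma}
\ell:=\epsilon^{\frac1{\beta+1}},\qquad
\sigma_n:=\begin{cases}n^{-\frac1{2\beta+k}},&\beta\le1,\\
(n\ell^{2\beta-2})^{-\frac1{k+2}},&\beta>1.\end{cases}
\end{equation}

\begin{theorem}\label{thm:main}
Let $\widehat p$ be generated by Algorithm \ref{alg}.
\begin{itemize}
\item[(i)] Suppose that Assumptions \ref{ass:comp}--\ref{ass:ratio} hold, $k\ge3$ and
$0<\epsilon\le1$. Take $\sigma=\max\{\sigma_n,r\}$ if $\epsilon>\psi_n$, and $\sigma=r^{-2}$ otherwise.
Then, with $\Psi_n$ as in \eqref{eq:Psi},
\[
\E W_2(\widehat p,p)\lesssim\Psi_n(\epsilon)+\M^{-1/k}+\delta_0^{1/2}+\delta_1^{1/2}.
\]
\item[(ii)] Suppose only that Assumptions \ref{ass:comp} and \ref{ass:shift} hold, with any $k\ge1$ and
$\epsilon\ge0$. Take $\sigma=r^{-2}$. Then
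\[
\E W_2(\widehat p,p)\lesssim\epsilon+\M^{-1/\max\{k,4\}}+\delta_0^{1/2},
\]
with an extra factor $\sqrt{\log\M}$ on the middle term if $k=4$.
\end{itemize}
\end{theorem}

For the lower bound, fix $\xi,\Lambda,R\ge2$, $C_l\le2^{-k-1}$ and $C_u\ge2^{1-k}$. Let
$\mathcal P(\epsilon,\delta)$ be the set of pairs $(p,\widetilde p)$ that satisfy Assumptions
\ref{ass:comp}--\ref{ass:ratio} for some $(E^*,D^*)$ with $\delta_0,\delta_1\le\delta$.

\begin{theorem}[Minimax Lower Bound]\label{thm:lower}
Let $3\le k<d$, $n\ge1$, $\M\ge0$, $0<\epsilon\le1$ and $0\le\delta\le1$. Then
\[
\inf_{\check p}\sup_{\mathcal P(\epsilon,\delta)}\E W_2(\check p,p)\gtrsim
\Psi_n(\epsilon)+(n+\M)^{-1/k}+\delta^{1/2}\,\mathbf 1\{d-k\ge8\log(16(n+\M))\},
\]
where the infimum is over all possibly randomized estimators based on $(\mathcal X,\mathcal Y)$. This
remains true if we also require that $p$ and $\widetilde p$ are supported in $[-1,1]^d$, that $E^*$ and
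$D^*$ are smooth on $[-1,1]^d$ and $Q$, and that $\widetilde\nu$ is uniform.
\end{theorem}

\begin{remark}
We always have $\Psi_n(\epsilon)\le\epsilon$ and $\delta_1^{1/2}\le\delta_0^{1/2}+(1+\xi^2)\epsilon$.
Hence neither bound in Theorem \ref{thm:main} ever exceeds the order of \eqref{eq:old}. Part (ii) is
the easy one, because at that noise level the sampler forgets the target sample. It shows that
\eqref{eq:old} does not certify any benefit from target data. Part (i) does. Its density assumptions
concern $E^*$ and both distributions, so they differ from those of \cite{jiao}, which concern
$\hE_\#p$. No boundary smoothness is needed.
\end{remark}

\begin{remark}
Let $\epsilon\asymp1$, $\delta_0=\delta_1=0$ and $s=\min\{\beta,1\}$. Then \eqref{eq:old} does not tend
to zero, and without pre-training no estimator beats $n^{-1/k}$. For $\M\ge n$, the minimax rate is
$n^{-(s+1)/(2s+k)}+\M^{-1/k}$. A pre-training sample of order $n^{k(s+1)/(2s+k)}\le n^2$ is therefore
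necessary and sufficient for the full benefit. The corresponding requirement in \cite{jiao} is
$\M>n^{2\beta(d+2)/(2\beta+k)}$.
\end{remark}

\begin{remark}
The proof of \eqref{eq:old} uses $W_2\lesssim\TV$ for measures on a cube, whereas in general only
$W_2^2\lesssim\TV$ holds. Our proofs do not rely on any estimate from \cite{jiao}.
\end{remark}

\section{Conclusion}\label{sec:con}
We have found the minimax rate for latent generative learning with pre-training under Lipschitz
compressibility. It is attained by a frozen bridge started from target data. Several questions
remain. The noise level depends on $\beta$ and $\epsilon$, and we give no data-driven choice. The sharp
result requires $k\ge3$, and the term $\delta^{1/2}$ is shown to be necessary only when
$d-k\gtrsim\log(n+\M)$. We do not analyze the optimization of the networks. Finally, our networks are
larger than those of \cite{jiao} and fit the empirical score, so the outputs lie close to
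reconstructions of pre-training points. Theorem \ref{thm:lower} shows that this costs nothing in rate
for Lipschitz decoders, but smoother decoders may call for a different estimator.

\section*{Appendix}
\appendix
Section \ref{app:aux} collects the known facts (F1)--(F6) and two auxiliary lemmas. It does not depend
on the other sections. We write
\[
q_n=\lambda_n*\phi_\sigma,\qquad q=\lambda*\phi_\sigma,\qquad q'=\lambda'*\phi_\sigma,\qquad
q_0=\mu*\phi_\sigma .
\]
Note that $\E_{\mathcal X}q_n=q$ and $q'\le\Lambda q_0$.

\section{Pre-training}
\begin{proof}[Proof of Lemma \ref{lem:pre}]
Let $v_{ij}=(y_i-y_j)/\|y_i-y_j\|$, with $v_{ij}=0$ if $y_i=y_j$. Define the $l$th coordinate of $E$ by
the McShane-type formula
\[
\min_j\Big\{E^*_l(y_j)+\xi\max_i\langle v_{ij},y-y_j\rangle\Big\},
\]
clipped to $[-1,1]$. It is $\xi$-Lipschitz. At $y=y_{i'}$ the inner maximum equals $\|y_{i'}-y_j\|$, so
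$E=E^*$ on $\mathcal Y$. Computing maxima and minima by binary trees shows that $E\in\mathcal E$.

Let $D$ be the piecewise affine interpolant of $D^*$ on the Kuhn triangulation of the grid in $Q$ with
spacing $2/\lceil1/r\rceil$, as in \cite{yarotsky}. There are at most $3^k\M$ nodal functions. Each is a
translate and dilate of $(1-\max_l(u_l)_+-\max_l(-u_l)_+)_+$, a ReLU network of size depending only on
$k$. Each partial derivative of $D$ is a difference quotient of $D^*$, so $D$ is $\gamma$-Lipschitz. Thus
$D\in\mathcal D$, and $\|D-D^*\|\le2\gamma r$ on $Q$. It follows that
\[
\hH(\hE,\hD)\le\hH(E,D)+r^2\le2\hH(E^*,D^*)+(8\gamma^2+1)r^2 .
\]
Finally, $\E\hH(E^*,D^*)\le\delta_0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:eta}]
Couple each $E^*(y_j)$ optimally with a draw from $\rho\nu$, independently over $j$. Lemma
\ref{lem:emp}(b), applied to $\rho\nu$, gives
\begin{equation}\label{eq:empnu}
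\E W_2^2(\widetilde\nu_{\M},\rho\nu)\lesssim W_2^2(\widetilde\nu,\rho\nu)+r^2 .
\end{equation}
With Lemma \ref{lem:pre}, this proves the first claim. Next,
\begin{align*}
\|F(Z)-U\|&\le\xi\|\hD\hE Y-Y\|+\|E^*Y-U\|,\\
\|Z-\hE D^*U\|&\le\gamma\|Y-D^*E^*Y\|+\gamma\xi\|E^*Y-U\|,\\
\Delta(Z)&\le(1+\xi^2)\|\hD\hE Y-Y\|+\|Y-D^*E^*Y\| .
\end{align*}
The left sides therefore have second moments $\lesssim\eta^2$ under $\bP_0$, and hence under
$\bP\le\Lambda\bP_0$. Under $\bP$, the variable $\hE D^*U$ has law $(\hE D^*E^*)_\#p$, which is within
$W_2$-distance $\gamma\delta_1^{1/2}$ of $\lambda$. This proves \eqref{eq:eta}.
\end{proof}

\section{Score Estimation}
\begin{proof}[Proof of Lemma \ref{lem:score}]
Condition on $\mathcal Y$. Let $a_i=\tau_i^{-1/2}\le2r^{-7}$ and
$b^*(a,x)=a^{-1}\nabla\log(\mu*\phi_{1/a})(x)$. Writing $X_i=Z+\sqrt{\tau_i}\,\zeta$, we have
$b^*(a_i,X_i)=-\E[\zeta\mid X_i]$. The population version of the loss \eqref{eq:dsm} therefore equals a
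constant plus
\[
\mathcal R(b):=\frac1K\sum_{i<K}\E\|b(a_i,X_i)-b^*(a_i,X_i)\|^2 .
\]

\noindent\textbf{Approximation Error.} With $s_j=a^2\|x-z_j\|^2/2$ and $s_*=\min_js_j$,
\[
b^*(a,x)=a\bigg(\frac{\sum_jz_je^{-(s_j-s_*)}}{\sum_je^{-(s_j-s_*)}}-x\bigg),
\]
and the denominator lies in $[1,\M]$. This formula has a bounded number of stages. Affine maps and the
minimum are computed exactly, with size $O(\M)$ and depth $O(\log\M)$. The other stages consist of
$O(\M)$ products, exponentials and reciprocals. For $0\le a\le2r^{-7}$ and $\|x\|_\infty\le1+\sigma B$,
all intermediate values, and the Lipschitz constants of the stages near these values, are bounded by a
fixed power of $\M$. Applying (F6) with $N$ a sufficiently large power of $\M$ gives a network in
$\mathrm{NN}(L,\M L)$ within $r^4$ of $b^*$ on this set.

By Jensen's inequality, each coordinate of $b^*(a_i,X_i)$ is $1$-sub-Gaussian. So the event that
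$\|b^*(a_i,X_i)\|_\infty>B$ or $\|X_i\|_\infty>1+\sigma B$ has probability at most $4k\M^{-18}$. Outside
this event, clipping does not increase the error. On it we use the Cauchy--Schwarz inequality. Hence
$\inf_{\mathcal C}\mathcal R\lesssim r^8+B^2\M^{-9}\lesssim r^7$.

\medskip\noindent\textbf{Statistical Error.} For $b\in\mathcal C$, the variable
$\|b+\zeta\|^2-\|\zeta\|^2$ has sub-Gaussian norm $\lesssim B^2$. Replacing $b$ by $b'$ changes it by
$\lesssim(B+\|\zeta\|)\|b-b'\|_\infty$. By (F6), $\mathcal C$ has an $(r^7/B)$-net whose log-cardinality
is $\lesssim\M L^3$. The sub-Gaussian maximal inequality bounds the expected uniform deviation of the
empirical mean by a constant times $r^7+B^2(\M L^3/m)^{1/2}\lesssim r^7$. Thus
$\E\mathcal R(\widehat b)\lesssim r^7$.

\medskip\noindent\textbf{Discretization.} We use a telescoping argument in the spirit of
\cite{benton}. Let $f_i$ be the density of $X_i$, and let
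$\widehat s_i=a_i\widehat b(a_i,X_i)$. The transition density of $(X_i)$ from $x$ to $x'$ is
$f_{i+1}(x')\phi_{\sqrt{\alpha\tau_i}}(x-x')/f_i(x)$. By the chain rule, step $i$ contributes to $\Kem$
the amount
\[
\E\Big[\log f_{i+1}(X_{i+1})-\log f_i(X_i)-\langle X_{i+1}-X_i,\widehat s_i\rangle
+\tfrac12\alpha\tau_i\|\widehat s_i\|^2\Big].
\]
Now $\E[X_{i+1}-X_i\mid X_i]=\alpha\tau_i\nabla\log f_i(X_i)$. Completing the square and using (F5),
\[
\Kem=\frac12\sum_{i<K}\int_{\tau_{i+1}}^{\tau_i}\big(\mathcal I(\tau)-\mathcal I(\tau_i)\big)\dd\tau
+\frac{\alpha K}2\mathcal R(\widehat b).
\]
Since $\mathcal I$ is nonincreasing and $\mathcal I(\tau)\le k/\tau$, summation by parts bounds the sum
by
\[
\alpha\tau_{K-1}\mathcal I(\tau_K)+\alpha\sum_{i=1}^{K-1}(\tau_{i-1}-\tau_i)\mathcal I(\tau_i)
\le2k\alpha(1+\alpha K).
\]
As $\alpha K\le1+6\log(1/r)$, we obtain $\E\Kem\lesssim r^7(1+\log(1/r))\lesssim r^6$.
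\end{proof}

\section{Latent Diffusion Modeling}
\subsection{Bound $\Kn$}
\begin{proof}[Proof of Lemma \ref{lem:kl}]
Conditioning on $V$ gives $\Kn=\KL(q_n\|q')+\int J\,q_n$, where
$J(v)=\KL(\bP_0(\cdot\mid v)\|\bP(\cdot\mid v))$.

For the first term, $\E_{\mathcal X}\KL(q_n\|q')=\E_{\mathcal X}\KL(q_n\|q)+\KL(q\|q')$. By (F2) and
\eqref{eq:eta}, $\KL(q\|q')\lesssim\eta^2/\sigma^2$. Bounding KL by $\chi^2$,
\[
\E_{\mathcal X}\KL(q_n\|q)\le\frac1n\int\frac{\int\phi_\sigma(v-z)^2\lambda(\mathrm dz)}{q(v)}\dd v
\le\frac1n\int\sup_{z\in Q}\phi_\sigma(v-z)\dd v=\frac1n\Big(1+\frac2{\sigma\sqrt{2\pi}}\Big)^k .
\]

For the second term, the density of $\bP_0(\cdot\mid v)$ with respect to $\bP(\cdot\mid v)$ is
$\rho(U)/\E_{\bP}[\rho(U)\mid v]$. Hence $J(v)\le\Lambda^2\mathrm{Var}_{\bP}(\rho(U)\mid v)\le\Lambda^4$.
Since $q_n\le2q'+2(\sqrt{q_n}-\sqrt{q'})^2$, (F1) gives
\[
\int J\,q_n\le2\Lambda^2\,\E_{\bP}|\rho(U)-\rho(F(V))|^2+2\Lambda^4\KL(q_n\|q').
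\]
By \eqref{eq:eta}, the event $\|F(Z)-U\|>\sigma$ has $\bP$-probability $\lesssim\eta^2/\sigma^2$. Outside
it,
\[
|\rho(U)-\rho(F(V))|\le(2+L_0\|\zeta\|)^{k+1}\,\Omega_\sigma\rho(U).
\]
Under $\bP$, the vector $\zeta$ is independent of $U\sim\nu$. So the expectation above is
$\lesssim\eta^2/\sigma^2+\omega_\sigma(\rho)^2$, and the lemma follows.
\end{proof}

\subsection{Bound $W_2(F_\#\pi,\nu)$}
\begin{proof}[Proof of Lemma \ref{lem:transport}]
We first record two consequences of the definition of $\Kn$:
\begin{equation}\label{eq:two}
\Hel^2(\pi,\lambda')\le\Kn,\qquad W_2^2(\pi*\phi_\sigma,q_n)\le2\sigma^2\Kn .
\end{equation}
The first is data processing. For the second, the chain rule gives
\[
\int\KL\big(\bP_n(V\in\cdot\mid Z=z)\,\big\|\,\mathcal N(z,\sigma^2I_k)\big)\,\pi(\mathrm dz)\le\Kn .
\]
Apply Talagrand's inequality (F2) for each $z$, and then the convexity of $W_2^2$.

Let $W=W_2(F_\#\pi,\nu)$, and take $f,\Gamma,\Gamma^\star$ from Lemma \ref{lem:pot} with
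$\kappa=F_\#\pi$. Since $\Gamma^\star$ is $1$-Lipschitz and $\|\Gamma^\star\|_{L^2(\nu)}\lesssim W$,
\begin{equation}\label{eq:gam}
\|\Gamma^\star\circ F\|_{L^2(\pi)}+\|\Gamma^\star\circ F\|_{L^2(\lambda')}\lesssim W+\eta .
\end{equation}
Put $g=(\A_\sigma f)\circ F$ and $g_0=f\circ F-g*\phi_\sigma$. By \eqref{eq:p1},
\begin{align*}
\frac{W^2}2\le{}&\underbrace{\int f\dd(F_\#\lambda'-\nu)}_{\rm(I)}
+\underbrace{\int g_0\dd(\pi-\lambda')}_{\rm(II)}\\
&+\underbrace{\int g\,(\pi*\phi_\sigma-q_n)+\int g\,(q-q')}_{\rm(III)}
+\underbrace{\int g*\phi_\sigma\dd(\lambda_n-\lambda)}_{\rm(IV)} .
\end{align*}

By \eqref{eq:p2} and \eqref{eq:eta},
${\rm(I)}=\E_{\bP}[f(F(Z))-f(U)]\lesssim\eta W+\eta^2$.

By \eqref{eq:p4} with $u=F(z)$ and $u'=F(z+\sigma\zeta)$, we have
$|g_0(z)|\lesssim\sigma\Gamma^\star(F(z))$. The Cauchy--Schwarz inequality, \eqref{eq:two} and
\eqref{eq:gam} give
\[
{\rm(II)}\le\Hel(\pi,\lambda')\big(\|g_0\|_{L^2(\pi)}+\|g_0\|_{L^2(\lambda')}\big)
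\lesssim\sigma\Kn^{1/2}(W+\eta).
\]

For (III), let $\kappa$ and $\kappa'$ be probability measures on $Q$ and $\R^k$. By \eqref{eq:p3},
$\|(\A_\sigma\Gamma)\circ F\|_{L^2(\kappa*\phi_\sigma)}\lesssim\|\Gamma^\star\circ F\|_{L^2(\kappa)}$.
Integrating \eqref{eq:p2} against an optimal coupling therefore gives
\[
\Big|\int g\dd(\kappa*\phi_\sigma-\kappa')\Big|\lesssim
W_2(\kappa*\phi_\sigma,\kappa')\,\|\Gamma^\star\circ F\|_{L^2(\kappa)}+W_2^2(\kappa*\phi_\sigma,\kappa').
\]
We apply this to $(\pi,q_n)$ and to $(\lambda',q)$. Using \eqref{eq:two}, \eqref{eq:gam} and
$W_2(q',q)\le W_2(\lambda',\lambda)\lesssim\eta$, we get
${\rm(III)}\lesssim(\sigma\Kn^{1/2}+\eta)(W+\eta)+\sigma^2\Kn$.

Finally, ${\rm(IV)}\le S\|\nabla f\|_{L^2(Q)}\lesssim SW$, where $S$ is the supremum in Lemma
\ref{lem:emp}(a) for the kernel $z\mapsto\mathrm{Law}(F(z+\sigma\zeta))$. This kernel and $\hE$ do not
depend on $\mathcal X$, so $\E_{\mathcal X}S^2\lesssim\sigma^{2-k}/n$.

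Adding the four bounds and applying Young's inequality yields $W^2\lesssim\eta^2+\sigma^2\Kn+S^2$.
\end{proof}

\subsection{Bound $\|\Delta\|_{L^2(\pi)}$}
\begin{proof}[Proof of Lemma \ref{lem:res}]
If $\Delta(Z)>2L_0\|V-Z\|$, then $\Delta(Z)\le2\Delta(V)$. Hence $\Delta(Z)^2\le T_1+T_2$, where
\[
T_1=\min\{\Delta(Z)^2,\,4L_0^2\sigma^2\|\zeta\|^2\},\qquad T_2=\min\{\Delta(Z)^2,\,4\Delta(V)^2\}.
\]
Put $t=T_1/(16L_0^2\sigma^2)$. Then
$e^t-1\le te^t\le\Delta(Z)^2e^{\|\zeta\|^2/4}/(16L_0^2\sigma^2)$. The entropy inequality in (F1) and the
independence of $Z$ and $\zeta$ under $\bP$ give
\[
\E_{\bP_n}T_1\le16L_0^2\sigma^2\Kn+2^{k/2}\int\Delta^2\dd\lambda'\lesssim\sigma^2\Kn+\eta^2 .
\]

Next let $\overline T(v)=\E_{\bP_0}[T_2\mid V=v]\le4\Delta(v)^2$. Then
\[
\E_{\mathcal X}\E_{\bP_n}T_2=\int\overline T q\le2\int\overline T q'+4\int\Delta^2(q-2q')_+ .
\]
The first integral on the right is at most
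$\Lambda\int\overline Tq_0\le\Lambda\int\Delta^2\dd\mu\le\Lambda^2\int\Delta^2\dd\lambda'\lesssim\eta^2$.
For the second, we use
\begin{equation}\label{eq:gauss}
\int\|v-z\|^2\big(\phi_\sigma(v-z)-2\phi_\sigma(v-z')\big)_+\dd v\lesssim\|z-z'\|^2 .
\end{equation}
To prove this, set $x=(z-z')/\sigma$. The left side is at most
$\sigma^2\E[\|\zeta\|^2\mathbf 1\{\langle x,\zeta\rangle+\|x\|^2/2>\log2\}]$. Whether $\|x\|\le1$ or
$\|x\|>1$, the indicator is at most $\|x\|^2(1+\|\zeta\|)^2/\log^22$, which gives \eqref{eq:gauss}.

Let $(Z_1,Z_2)$ be an optimal coupling of $\lambda$ and $\lambda'$. By convexity,
\[
(q-2q')_+(v)\le\E\big(\phi_\sigma(v-Z_1)-2\phi_\sigma(v-Z_2)\big)_+ .
\]
Also $\Delta(v)\le\Delta(Z_2)+L_0\|Z_1-Z_2\|+L_0\|v-Z_1\|$. So \eqref{eq:gauss} and \eqref{eq:eta} give
$\int\Delta^2(q-2q')_+\lesssim\int\Delta^2\dd\lambda'+W_2^2(\lambda,\lambda')\lesssim\eta^2$.
\end{proof}

\subsection{Bound $W_2(\widetilde\pi,\pi)$}
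\begin{proof}[Proof of Lemma \ref{lem:sampler}]
Draw $V\sim q_n$. Given $V=v$, draw $(X_K,Z)$ from its conditional law given $X_0=v$, and draw
$\widetilde x_K$ from \eqref{eq:em} started at $v$, maximally coupled with $X_K$. Then $(Z,V)$ is
distributed as under $\bP_n$, and $\Pi\widetilde x_K\sim\widetilde\pi$. Let $t(v)$ be the conditional
probability that $\widetilde x_K\ne X_K$. By (F1), the chain rule and Jensen's inequality,
$\int t\,q_0\le\Kem^{1/2}$.

Let $G=\{v:q_n(v)\le(e/r)q'(v)\}$. On $G$ we have $q_n\le(e\Lambda/r)q_0$. Since $Q$ has squared diameter
$4k$,
\[
\E\big[\mathbf 1_G(V)\|\Pi\widetilde x_K-Z\|^2\big]\le\frac{e\Lambda}r\big(4k\Kem^{1/2}+k\tau_K\big)
\lesssim r^{-1}\Kem^{1/2}+r^2 .
\]

The function $x\log x-x+1$ is nonnegative and exceeds $x\log(1/r)$ for $x>e/r$. Hence
$\int_{G^c}q_n\le\Kn/\log(1/r)$. On $G^c$ we use
$\|\Pi\widetilde x_K-Z\|\le\|\widetilde x_K-V\|+\sigma\|\zeta\|$. The bounds $\|\widehat b\|\le\sqrt kB$,
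$\sum_i\alpha\sqrt{\tau_i}\le2\sigma$ and $\sum_i\alpha\tau_i\le\sigma^2$ give
$\E[\|\widetilde x_K-V\|^2\mid V]\lesssim\sigma^2\log(1/r)$. So this part contributes
$\lesssim\sigma^2\Kn$. Finally, by the entropy inequality,
\[
\E_{\bP_n}\big[\mathbf 1_{G^c}(V)\|\zeta\|^2\big]\le8\Kn+\E_{\bP_n}\big(\|\zeta\|^2-8\log(1/r)\big)_+
\le12\Kn+4\log(1+2^{k/2}r^2).
\]
Since $\sigma\le1$, the lemma follows.
\end{proof}

\section{Main Result}
\begin{proof}[Proof of Lemma \ref{lem:mod}]
If $\beta\le1$, then $\Omega_\sigma\rho^*\le R\sigma^\beta$. Let $\beta>1$, and partition $Q$ into equal
cubes $Q_j$ with side in $[\ell,2\ell]$. Let $P_j$ be the Taylor polynomial of $\rho^*-1$ of degree
$\lceil\beta\rceil-1$ at the center of $Q_j$. On $Q_j$,
\[
|\rho^*-1-P_j|\lesssim\ell^\beta,\qquad\|\nabla\rho^*-\nabla P_j\|\lesssim\ell^{\beta-1}.
\]
Put $a_j=\sup_{Q_j}|P_j|$ and $a^2=\ell^k\sum_ja_j^2$. Let $g=\sum_j\chi_jP_j$, where the $\chi_j\ge0$ are
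rescaled copies of a fixed nonzero smooth bump, supported inside $Q_j$. By equivalence of norms on
polynomials of bounded degree and Assumption \ref{ass:dens},
\[
\|\nabla g\|_{L^2}\lesssim a/\ell,\qquad
\int g\dd(\widetilde\nu-\nu)=\int g(\rho^*-1)\dd\nu\ge ca^2-C\ell^\beta a
\]
for constants $c,C>0$. Since $W_2(\widetilde\nu,\nu)\le\xi\epsilon$, (F3) yields
$a\lesssim\ell^\beta+\epsilon/\ell$. The numbers
$b_j=\sup_{Q_j}\|\nabla\rho^*\|\lesssim a_j/\ell+\ell^{\beta-1}$ therefore satisfy
$(\ell^k\sum_jb_j^2)^{1/2}\lesssim\ell^{\beta-1}+\epsilon\ell^{-2}$.

The segment from $u$ to $u'$ meets only cubes within distance $\|u-u'\|$ of $u$. As $\sigma\le\ell$, this
gives
\[
\Omega_\sigma\rho^*(u)\le\sigma\max_jb_j\big(1+\mathrm{dist}(u,Q_j)/\ell\big)^{-k}.
\]
Squaring, replacing the maximum by a sum and integrating gives
$\omega_\sigma(\rho^*)^2\lesssim\sigma^2\ell^k\sum_jb_j^2$.
\end{proof}

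\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{Part (ii).} Let $\sigma=r^{-2}$. By (F1) and (F2), $\TV(q_n,q_0)\lesssim r^2$. So the laws of
$\widetilde x_K$ and $X_K$ are at total variation distance $\lesssim r^2+\Kem^{1/2}$. On $Q$ we have
$W_2^2\le4k\,\TV$, and $\E\|\Pi X_K-Z\|^2\le k\tau_K\le kr^2$. Lemma \ref{lem:score} thus gives
$\E W_2(\widetilde\pi,\mu)\lesssim r$. Moreover,
\[
W_2(\hD_\#\mu,p)\le\hH(\hE,\hD)^{1/2}+\hH(E^*,D^*)^{1/2}
+\xi W_2(\widetilde\nu_{\M},\widetilde\nu)+\delta_0^{1/2}+\epsilon .
\]
By Lemma \ref{lem:pre},
\begin{equation}\label{eq:large}
\E W_2(\widehat p,p)\lesssim\epsilon+r+\delta_0^{1/2}+\E W_2(\widetilde\nu_{\M},\widetilde\nu),
\end{equation}
and (F4) completes the proof.

\medskip\noindent\textbf{Part (i).} If $\epsilon\le\psi_n$, then $\Psi_n(\epsilon)=\epsilon$. Taking
$\rho\equiv1$ in \eqref{eq:empnu} and using $W_2(\widetilde\nu,\nu)\le\xi\epsilon$ gives
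$\E W_2(\widetilde\nu_{\M},\widetilde\nu)\lesssim\epsilon+r$. The claim follows from \eqref{eq:large}.

If $\epsilon>\psi_n$, we apply Theorem \ref{thm:oracle} with $\rho=\rho^*$. For $\beta\le1$,
\[
\sigma_n^{1-k/2}n^{-1/2}=\sigma_n^{1+\beta}=\psi_n=\Psi_n(\epsilon).
\]
For $\beta>1$, the condition $\epsilon>\psi_n$ means $n\ell^{2\beta+k}>1$, that is, $\sigma_n<\ell$. We
also have $\epsilon\ell^{-2}=\ell^{\beta-1}$ and
\begin{equation}\label{eq:balance}
\sigma_n^{1-k/2}n^{-1/2}=\sigma_n^2\ell^{\beta-1}
=\ell^{\frac{(\beta-1)(k-2)}{k+2}}n^{-\frac2{k+2}}=\Psi_n(\epsilon).
\end{equation}
By Lemma \ref{lem:mod}, this proves the claim when $\sigma_n\ge r$. If $\sigma_n<r$, then $\sigma=r$. The
term $\sigma^{1-k/2}n^{-1/2}$ is then smaller, and $\sigma\omega_\sigma(\rho^*)\lesssim r$ because $\rho^*$
is bounded.
\end{proof}

\section{Minimax Lower Bound}
We use Assouad's method in the following form.

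\begin{lemma}\label{lem:assouad}
For $\iota\in\{0,1\}^J$, let $(p_\iota,\widetilde p_\iota)$ be pairs with
$p_\iota=p_0+\sum_j\iota_j\mathfrak m_j$. Let $g_1,\dots,g_J$ be $1$-Lipschitz functions on $\R^d$ with
disjoint sets $\{g_j\ne0\}$ and $\int g_i\dd\mathfrak m_j=(a/J)\mathbf 1\{i=j\}$. Suppose that changing
one coordinate of $\iota$ changes the law of $(\mathcal X,\mathcal Y)$ by at most $1/4$ in $\Hel^2$. Then
every estimator satisfies $\max_\iota\E_\iota W_2(\check p,p_\iota)\ge a/8$.
\end{lemma}

\begin{proof}
The function $\sum_j(\iota_j-\iota_j')g_j$ is $1$-Lipschitz, because a segment joining two different sets
$\{g_j\neq0\}$ contains a common zero of all the $g_j$. Hence
$W_2(p_\iota,p_{\iota'})\ge(a/J)\|\iota-\iota'\|_1$. If $\check\iota$ indexes a member closest to
$\check p$, then $W_2(\check p,p_\iota)\ge\frac a{2J}\|\check\iota-\iota\|_1$. Neighboring data laws are
within $1/2$ in total variation, so $\max_\iota\E_\iota\|\check\iota-\iota\|_1\ge J/4$ by Assouad's lemma
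\cite[Theorem 2.12]{tsybakov}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
It suffices to prove each term separately. Cases I, III and IV are standard constructions (compare
\cite{nwb,tang23}), and Case II produces the new exponent.

Write $x=(u,x')\in\R^k\times\R^{d-k}$ and identify $Q$ with $Q\times\{0\}$. Unless stated otherwise,
$E^*(x)=\Pi u$ and $D^*(u)=(u,0)$. Let $\chi:\R^k\to[0,1]$ be smooth and radial, equal to $1$ on
$B(0,1/2)$ and compactly supported in $B(0,1)$. Put $\varphi(u)=u_1\chi(u)$, which has integral zero. An
\emph{$h$-packing} is a family of $\asymp h^{-k}$ disjoint open balls of radius $h\le1$ in $Q$. Below,
$c,c'>0$ are sufficiently small constants.

We need one bound on the shift. Suppose that $w\ge-1$ is supported on an $h$-packing and has integral
zero on each ball. Let $W$ be the $W_2$-distance between $2^{-k}(1+w)$ and $\mathrm{Unif}(Q)$. By
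\eqref{eq:p1} and the Poincar\'e inequality on each ball,
$W^2\lesssim h\|\nabla f\|_{L^2(Q)}\|w\|_{L^2}$. Hence
\begin{equation}\label{eq:shiftbound}
W\lesssim h\|w\|_\infty .
\end{equation}

\noindent\textbf{Case I: the term $\min\{\epsilon,\psi_n\}$.} Let
$h=\min\{\ell,n^{-1/(2\beta+k)}\}$, and take an $h$-packing with centers $u_j$. Let
$\widetilde p=\mathrm{Unif}(Q)$ and
\[
p_\iota(u)=2^{-k}\Big(1+ch^\beta\sum_j\iota_j\varphi\big((u-u_j)/h\big)\Big).
\]
The perturbation has $\beta$-H\"older norm $O(c)$, so Assumptions \ref{ass:dens} and \ref{ass:ratio} hold.
By \eqref{eq:shiftbound}, the shift is $O(ch^{\beta+1})\le\epsilon$. Neighboring $p_\iota$ satisfy
$\Hel^2=O(c^2h^{2\beta+k})\le1/(4n)$, and the law of $\mathcal Y$ is fixed. Lemma \ref{lem:assouad} with
$g_j=c'h\varphi((u-u_j)/h)$ gives $a\asymp h^{\beta+1}=\min\{\epsilon,\psi_n\}$. This equals
$\Psi_n(\epsilon)$ unless $\beta>1$ and $\epsilon>\psi_n$.

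\medskip\noindent\textbf{Case II: the term $\Psi_n(\epsilon)$ for $\beta>1$ and $\epsilon>\psi_n$.} We fix
both latent laws and vary only the coordinates. Take an $\ell$-packing with centers $v_i$, and let
\[
\widetilde\nu=\mathrm{Unif}(Q),\qquad
\nu(u)=2^{-k}\Big(1+c\ell^\beta\sum_i\varphi\big((u-v_i)/\ell\big)\Big).
\]
As in Case I, these satisfy Assumptions \ref{ass:dens} and \ref{ass:ratio}. On each ball
$B(v_i,\ell/2)$, the density $\nu$ is affine with slope $2^{-k}c\ell^{\beta-1}$ in the direction $u_1$.
Let $h=\sigma_n/2<\ell/2$, and take an $h$-packing with centers $u_j$ whose balls lie inside the balls
$B(v_i,\ell/2)$.

Let $\Theta$ rotate $u$ in its first two coordinates by the angle $c'\chi(u)$. It acts on each centered
sphere by a rotation, so it is a smooth volume-preserving diffeomorphism. It is the identity outside
$B(0,1)$, and both $\Theta$ and $\Theta^{-1}$ are $2$-Lipschitz. The function
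$\vartheta(u)=\Theta(u)_1-u_1$ is smooth, odd, nonzero and supported in $B(0,1)$. Define
$T_\iota(u)=u_j+h\Theta((u-u_j)/h)$ on $B(u_j,h)$ if $\iota_j=1$, and $T_\iota(u)=u$ elsewhere. Set
\[
E^*(x)=T_\iota(\Pi u),\qquad D^*(u)=(T_\iota^{-1}(u),0),\qquad
p_\iota=D^*_\#\nu,\qquad\widetilde p_\iota=D^*_\#\widetilde\nu .
\]
Both reconstruction errors vanish. Since $T_\iota$ preserves volume,
$\widetilde p_\iota=\mathrm{Unif}(Q)$ for every $\iota$, and
\[
p_\iota(u)=\nu(T_\iota(u))=\nu(u)+2^{-k}c\,\ell^{\beta-1}h\sum_j\iota_j\vartheta\big((u-u_j)/h\big).
\]
By \eqref{eq:shiftbound} for the $\ell$-packing, the shift is $O(c\ell^{\beta+1})\le\epsilon$. By
\eqref{eq:sigma}, neighbors satisfy $\Hel^2=O(c^2\ell^{2\beta-2}h^{k+2})\le1/(4n)$. Lemma
\ref{lem:assouad}, with $g_j$ a small constant multiple of $h\vartheta((u-u_j)/h)$, gives
$a\asymp\ell^{\beta-1}h^2$. This is $\asymp\Psi_n(\epsilon)$ by \eqref{eq:balance}.

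\medskip\noindent\textbf{Case III: the term $N^{-1/k}$, where $N=n+\M$.} Let $h=(8N)^{-1/k}$, take an
$h$-packing with centers $u_j$, and put $\chi_j(u)=ch\chi((u-u_j)/h)$. Set
\[
D^*(u)=\Big(u,\sum_j\iota_j\chi_j(u),0,\dots,0\Big),\qquad
p_\iota=\widetilde p_\iota=D^*_\#\mathrm{Unif}(Q).
\]
The shift and both reconstruction errors vanish, and $\rho^*\equiv1$. Neighbors satisfy
$\Hel^2\le2h^k=1/(4N)$. Lemma \ref{lem:assouad} with $g_j(x)=\min\{|x_{k+1}|,\chi_j(u)\}$ gives
$a\asymp h$.

\medskip\noindent\textbf{Case IV: the term $\delta^{1/2}$.} Let $\delta>0$, $d'=d-k\ge8\log(16N)$ and
$J=8N$. By Hoeffding's inequality and greedy selection, $\{\pm1\}^{d'}$ contains at least
$e^{d'/8}\ge2J$ points at mutual Hamming distance at least $d'/4$. After scaling by
$(\delta/d')^{1/2}$, we obtain points $w_{j,0},w_{j,1}$, $j\le J$, of norm $\delta^{1/2}$ and at mutual
distance at least $\delta^{1/2}$. Let $p_\iota=\widetilde p_\iota$ be the product of $\mathrm{Unif}(Q)$ and
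the uniform law on $\{w_{j,\iota_j}\}_{j\le J}$. Both reconstruction errors equal $\delta$, and neighbors
satisfy $\Hel^2=2/J=1/(4N)$. Lemma \ref{lem:assouad} with
$g_j(x)=(\delta^{1/2}/2-\|x'-w_{j,1}\|)_+$ gives $a=\delta^{1/2}/2$.
\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}
\subsection{Known Facts}
Here $\kappa$ and $\kappa'$ are probability measures.
\begin{itemize}
\item[(F1)] We have $\TV^2\le\Hel^2\le\min\{\KL,2\TV\}$, and $\Hel^2$ is subadditive over products. For
$g\ge0$, the entropy inequality states that
$\int g\dd\kappa\le\KL(\kappa\|\kappa')+\log\int e^g\dd\kappa'$.
\item[(F2)] By convexity,
$\KL(\kappa*\phi_\sigma\|\kappa'*\phi_\sigma)\le W_2^2(\kappa,\kappa')/(2\sigma^2)$. If
$\kappa'=\mathcal N(z,\sigma^2I_k)$, then $W_2^2(\kappa,\kappa')\le2\sigma^2\KL(\kappa\|\kappa')$
\cite{talagrand}.
\item[(F3)] If $\kappa$ and $\kappa'$ have densities bounded by $C$, then
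$|\int g\dd(\kappa-\kappa')|\le\sqrt C\,\|\nabla g\|_{L^2}W_2(\kappa,\kappa')$ for all
$g\in C_c^\infty(\R^k)$ \cite{loeper}.
\item[(F4)] Let $\kappa_N$ be the empirical measure of $N\ge2$ independent draws from $\kappa$ on $Q$.
Then $\E W_2^2(\kappa_N,\kappa)\lesssim N^{-2/\max\{k,4\}}$, with an extra factor $\log N$ if $k=4$
\cite[Theorem 1]{fournier}.
\item[(F5)] The Fisher information $\mathcal I(\tau)$ of $\mu*\phi_{\sqrt\tau}$ is nonincreasing and at
most $k/\tau$. The differential entropy of $\mu*\phi_{\sqrt\tau}$ has derivative $\mathcal I(\tau)/2$ (de
Bruijn's identity).
\item[(F6)] Let $N\ge2$. Each of the functions $xy$ on $[-N,N]^2$, $e^{-x}$ on $[0,N]$ and $1/x$ on
$[1/N,N]$ is uniformly approximated within $1/N$ by a ReLU network whose depth, size and logarithmic
weight bound are $O(\log^4N)$. The logarithm of the covering number of $\mathrm{NN}(L,J)$, at radius
$1/N$ in the supremum norm on $[-N,N]^{k+1}$, is $\lesssim JL(L+\log(JN))$
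\cite[Appendices C and F]{oko}.
\end{itemize}

\subsection{Transport Potentials on the Cube}
For $t\in[0,1]$ and $u\in Q$, define
\[
\A_tg(u):=2^{-k}\int_Qg\big((1-t)u+tv\big)\dd v .
\]
This is the average of $g$ over a subcube of $Q$ of side $2t$ containing $u$. Thus $\A_0g=g$, and
$\A_1g$ is constant. We write $g^\star$ for the centered Hardy--Littlewood maximal function on $\R^k$,
which satisfies $\|g^\star\|_{L^2}\lesssim\|g\|_{L^2}$.

The next lemma bounds the gradient of a transport potential by a Lipschitz function of comparable $L^2$
norm. This allows the potential to be tested against singular measures. The monotonicity step in its
proof is the one behind $L^\infty$ estimates for optimal transport \cite{bjr}.

\begin{lemma}\label{lem:pot}
Let $\nu$ have a density on $Q$ bounded above and below by positive constants. Let $\kappa$ be any
probability measure on $Q$, and put $W=W_2(\kappa,\nu)$. There are a Lipschitz function $f:Q\to\R$ and a
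$1$-Lipschitz function $\Gamma:\R^k\to[0,\infty)$ such that $\Gamma^\star$ is $1$-Lipschitz,
$\|\nabla f\|\le\Gamma\le\Gamma^\star$ almost everywhere on $Q$, and
\begin{equation}\label{eq:p1}
W^2\le2\int f\dd(\kappa-\nu),\qquad\|\Gamma^\star\|_{L^2(\R^k)}\lesssim W .
\end{equation}
Moreover, for all $u,u'\in Q$, $t\in[0,1]$ and $\sigma\in(0,1]$,
\begin{align}
|\A_tf(u)-\A_tf(u')|&\le\|u-u'\|\big(\A_t\Gamma(u)+\|u-u'\|\big),\label{eq:p2}\\
\A_\sigma\Gamma(u')&\lesssim(1+\|u-u'\|/\sigma)^k\,\Gamma^\star(u),\label{eq:p3}\\
|f(u)-\A_\sigma f(u')|&\lesssim\sigma(1+\|u-u'\|/\sigma)^{k+1}\,\Gamma^\star(u).\label{eq:p4}
\end{align}
\end{lemma}

\begin{proof}
By Brenier's theorem \cite{brenier}, there is a convex function $\Phi$ on $\R^k$, with subgradients in
$Q$, such that $\nabla\Phi$ transports $\nu$ optimally to $\kappa$. Let $Q'$ be the set of points of $Q$
where $\Phi$ is differentiable. Put $f=\Phi-\|\cdot\|^2/2$ and $b=\nabla f$ on $Q'$. Convexity gives
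$f(u+b(u))-f(u)\ge\|b(u)\|^2/2$. Integrating against $\nu$ proves the first part of \eqref{eq:p1}.

Define $\Gamma(u)=\sup_{y\in Q'}(\|b(y)\|-\|u-y\|)_+$. It is $1$-Lipschitz and dominates $\|b\|$ on $Q'$.
Suppose that $a:=\|b(y)\|>\|u-y\|$ for some $y\in Q'$. If $x=y+b(y)/2+v\in Q'$ with $\|v\|\le a/4$, the
monotonicity of $\nabla\Phi$ gives
\[
\langle b(x),x-y\rangle\ge\langle b(y)-(x-y),x-y\rangle=a^2/4-\|v\|^2 .
\]
Since $\|x-y\|\le a/2+\|v\|$, we get $\|b(x)\|\ge a/2-\|v\|\ge a/4$. These points $x$ lie in $B(u,2a)$.
They form a set of volume $\gtrsim a^k$, because $y+b(y)/2\in Q$ and $a\le2\sqrt k$. Hence
$\Gamma\lesssim(\|b\|\mathbf 1_Q)^\star$. Two applications of the maximal inequality give
$\|\Gamma^\star\|_{L^2}\lesssim\|b\|_{L^2(Q)}\lesssim W$. The function $\Gamma^\star$ is a supremum of
averages of translates of $\Gamma$, so it is $1$-Lipschitz.

Since $\Gamma$ is continuous, for all $u,u'\in Q$,
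\begin{equation}\label{eq:seg}
|f(u)-f(u')|\le\|u-u'\|\int_0^1\Gamma\big((1-s)u+su'\big)\dd s .
\end{equation}
By averaging, \eqref{eq:seg} also holds with $(\A_tf,\A_t\Gamma)$ in place of $(f,\Gamma)$. This gives
\eqref{eq:p2}, because $\A_t\Gamma$ is $1$-Lipschitz. The cube defining $\A_\sigma\Gamma(u')$ lies in the
ball of radius $\|u-u'\|+2\sqrt k\sigma$ around $u$, which gives \eqref{eq:p3}. Finally, \eqref{eq:seg}
and \eqref{eq:p3} give
\[
|f(u)-\A_\sigma f(u)|\le2\sqrt k\int_0^\sigma\A_t\Gamma(u)\dd t\lesssim\sigma\Gamma^\star(u).
\]
Adding the bound on $|\A_\sigma f(u)-\A_\sigma f(u')|$ that follows from the averaged form of
\eqref{eq:seg} and from \eqref{eq:p3} proves \eqref{eq:p4}.
\end{proof}

Part (b) of the last lemma is well known. We include it because it follows at once from part (a).

\begin{lemma}\label{lem:emp}
Let $k\ge3$ and $\sigma\in(0,1]$.
\begin{itemize}
\item[(a)] Let $Z_1,\dots,Z_N$ be i.i.d., and let $\mathsf T$ be a fixed Markov kernel into $Q$. Then
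\[
S:=\sup_{\|\nabla g\|_{L^2(Q)}\le1}\Big|\frac1N\sum_{i=1}^N\mathsf T\A_\sigma g(Z_i)
-\E\,\mathsf T\A_\sigma g(Z_1)\Big|
\quad\text{satisfies}\quad\E S^2\lesssim\frac{\sigma^{2-k}}N .
\]
\item[(b)] If $\nu$ is as in Lemma \ref{lem:pot}, then $\E W_2^2(\nu_N,\nu)\lesssim N^{-2/k}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For smooth $g$, and by density for all $g\in H^1(Q)$,
\[
|\A_\sigma g(u)-\A_1g|\le2\sqrt k\int_\sigma^1\A_t\|\nabla g\|(u)\dd t
\lesssim\|\nabla g\|_{L^2(Q)}\int_\sigma^1t^{-k/2}\dd t\lesssim\sigma^{1-k/2}\|\nabla g\|_{L^2(Q)} .
\]
So the functionals $g\mapsto\mathsf T\A_\sigma g(Z_i)-\A_1g$ are i.i.d.\ elements of the dual of the
Hilbert space $H^1(Q)/\R$, with norm $\lesssim\sigma^{1-k/2}$. The quantity $S$ is the norm of their
centered mean, and the claim follows by orthogonality.

(b) Apply Lemma \ref{lem:pot} with $\kappa=\nu_N$. Since $\Gamma^\star$ is $1$-Lipschitz,
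$\int\Gamma^\star\dd(\nu+\nu_N)\lesssim W$. Then \eqref{eq:p1}, \eqref{eq:p4} with $u'=u$, and (a) with
the identity kernel give $W^2\lesssim(\sigma+S)W$. Take $\sigma=N^{-1/k}$.
\end{proof}

\end{document}
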